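# Short Proofs for Stoch-IDENT: Support Recovery and Trajectory Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the analysis of Stoch-IDENT, the method of Cui and He for identifying stochastic partial differential equations (SPDEs) from data. Their main theorem asserts that Quadratic Subspace Pursuit (QSP) captures the true support at initialization and, conditionally, retains it. We show by a $3\times3$ example that the first assertion is false under the stated hypotheses, so the theorem has no proof as printed. From one ranking lemma, we prove the first assertion under a necessary and sufficient condition, with an explicit noise threshold, and the second at full strength. We also prove at full strength their $\mathcal O(|\log\epsilon|^2)$ dimension bound for parabolic SPDEs. Both of its noise cases follow from one scalar inequality, which needs only Taylor's formula.

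## 1 Introduction

Sparse regression over a dictionary of features is a standard way to learn differential equations from data, as in SINDy [1] and IDENT [6]. Cui and He [2] extended this approach to SPDEs. Their diffusion coefficients enter the measurements quadratically, and they recover them by QSP, a variant of Subspace Pursuit [3]. Their main theorem [2, Theorem 4.5] concerns support recovery by this algorithm. A second result [2, Theorem 3.3] bounds the dimension of the data space of a parabolic SPDE, extending a theorem of He, Zhao and Zhong [5, Theorem 2.8].

However, the proof of the first result applies an estimate for off-diagonal matrix entries to diagonal ones, and the resulting statement is false. The proof of the second is long. It combines Galerkin truncation, separate short-time and long-time arguments, a contour quadrature theorem [7], and a splitting of the stochastic convolution.

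For QSP, we observe that initialization and shrinking perform the same operation: each keeps the $j$ largest entries of a perturbed vector. One lemma therefore handles both. The initialization is marginal regression, and our criterion adapts the faithfulness conditions of Genovese, Jin and Wasserman [4, Conditions F and F′]. The lemma is the usual thresholding argument, which [2, Lemma B.2] already uses for shrinking.

For parabolic SPDEs, we cut the spectrum into dyadic blocks and, on each block, replace $e^{-t\lambda}$ by zero or by a Taylor polynomial. The idea of approximating this kernel on a geometric partition comes from the fast Laplace transforms of Rokhlin [8] and Strain [10]. Our error bound keeps a factor $e^{-t\Re\lambda}$, which absorbs either type of noise. The additive case is also close to Stillfjord's singular value bounds for differential Lyapunov equations [9].

Our contributions are the following.

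1. A counterexample to part 1 of [2, Theorem 4.5] (Example 4.1).
2. A corrected theorem with a short proof (Theorem 4.2). It covers every instance in which part 1 holds regardless of tie-breaking, and all of part 2.
3. An elementary proof of [2, Theorem 3.3] (Theorem 3.2). For additive noise, the approximating space is moreover independent of time and of the Wiener path.

Section 2 fixes the two settings. Section 3 treats the parabolic data space, Section 4 treats QSP, and Section 5 concludes. The material on QSP (Sections 2.2 and 4, and Appendix B) can be read on its own.

## 2 Mathematical Formulation

### 2.1 Linear parabolic SPDEs

We use the setting of [2, Section 3.2.1]. On $H=L^2(\mathbb T^d)$, consider
$$du=\mathcal Lu\,dt+\mathcal GR\circ dW(t),\qquad 0\le t\le T,$$
where $W$ is a real Wiener process and $u(0)=u_0$ is $\mathcal F_0$-measurable. Either $R=u$ (multiplicative noise) or $R$ is a given function (additive noise). For some $\mu>0$, there is an orthonormal basis $(\phi_k)_{k\ge1}$ with
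$$(\mu-\mathcal L)\phi_k=\lambda_k\phi_k,\qquad \mathcal G\phi_k=q_k\phi_k .$$
The numbers $r_k:=\Re\lambda_k$ are nondecreasing and satisfy $r_k=\mathcal O(k^{p_1/d})$, where $p_1$ is the order of $\mathcal L$.

The operator $\mu-\mathcal L$ is *admissible*: its resolvent at $z$ has norm at most $C/(1+|z|)$ outside a sector $|\arg z|\le\delta<\pi/2$. Hence every $\lambda_k$ lies in the sector, and letting $z\to0^-$ shows that $\lambda_k\ne0$. Thus
$$r_1>0,\qquad |\lambda_k|\le r_k/\cos\delta. \tag{1}$$

Write $u_0=\sum_kc_k\phi_k$ and, for additive noise, $R=\sum_kR_k\phi_k$. The solutions in the multiplicative and additive cases are, respectively,
$$u(t)=e^{\mu t}\sum_ke^{-t\lambda_k}c_ke^{q_kW(t)}\phi_k, \tag{2}$$
$$u(t)=e^{\mu t}\sum_ke^{-t\lambda_k}c_k\phi_k+\sum_k\int_0^te^{(\mu-\lambda_k)(t-s)}\,dW(s)\,q_kR_k\phi_k. \tag{3}$$
We use complex scalars. Taking real and imaginary parts of spanning vectors gives real spaces of at most twice the dimension.

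### 2.2 Diffusion feature system and QSP

Let $\mathbf G_1,\dots,\mathbf G_I\in\mathbb R^{J\times J}$ be symmetric positive semidefinite, and let $\mathbf c^*\ne0$ have support $S^*$. The responses are
$$\zeta_i=\zeta_i^0+\epsilon_i,\qquad \zeta_i^0=(\mathbf c^*)^\top\mathbf G_i\mathbf c^*,\qquad|\epsilon_i|\le\epsilon .$$
The sparsity level $j$ satisfies $|S^*|\le j<J$. (For $j=J$ every index is selected, and there is nothing to prove.) We need only two steps of QSP [2, Algorithm 2].

- **Initialization.** The set $\mathcal I^0$ consists of $j$ indices with the smallest scores $q_s^{(0)}=\min_{c\in\mathbb R}\sum_i(\mathbf G_i^{s,s}c-\zeta_i)^2$.
- **Shrinking.** A fit $\overline{\mathbf c}^{(\ell+1)}$ is computed on an enlargement of $\mathcal I^\ell$. Then $\mathcal I^{\ell+1}$ consists of $j$ indices where this fit is largest in absolute value.

Ties may be broken arbitrarily.

Give $\mathbb R^I$ the inner product $\langle x,y\rangle_I=I^{-1}\sum_ix_iy_i$, and put $g_{st}=(\mathbf G_i^{s,t})_{i=1}^I$. The feature energies and the coherence of [2] are
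$$D_s=\|g_{ss}\|_I^2,\qquad \mu_{\mathbf G}=\max_{s\ne t}\frac1I\sum_i\frac{|\mathbf G_i^{s,t}|^2}{\mathbf G_i^{s,s}\mathbf G_i^{t,t}}.$$
We take $D_s>0$, as is implicit in [2], read $0/0$ as $0$, and set $e_s=g_{ss}/\sqrt{D_s}$.

## 3 Data Space of a Parabolic SPDE

### 3.1 A scalar approximation

Let $K=\lceil30/\cos\delta\rceil$ and $B_m=\{k:2^m\le r_k/r_1<2^{m+1}\}$ for $m\ge0$. Fix an integer $n\ge0$. For $k\in B_m$ and $t\ge0$, define
$$p_k(t)=\begin{cases}\displaystyle\sum_{0\le l<Kn}\frac{(-t\lambda_k)^l}{l!},&\text{if } m<n\text{ and }2^mr_1t\le2n,\\[2mm]0,&\text{otherwise.}\end{cases}$$
For a sequence $f=(f_k)$ that is square summable on each block, let
$$V_n(f)=\operatorname{span}\Big\{\sum_{k\in B_m}\lambda_k^lf_k\phi_k:\ 0\le m<n,\ 0\le l<Kn\Big\}.$$
The case distinction in $p_k(t)$ depends on $k$ only through its block. Therefore
$$\sum_kp_k(t)f_k\phi_k\in V_n(f)\quad\text{for all }t\ge0,\qquad\dim V_n(f)\le Kn^2. \tag{4}$$

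**Lemma 3.1.** *For all $k\ge1$, $t\ge0$ and $\sigma\in(0,1]$,*
$$|e^{-t\lambda_k}-p_k(t)|^2\le(2^{-n}r_k/r_1)^\sigma e^{-tr_k}.$$

*Proof.* Let $k\in B_m$. If $m\ge n$, the left side is $e^{-2tr_k}$ and $2^{-n}r_k/r_1\ge1$, so the bound holds.

Let $m<n$. Since $(2^{-n}r_k/r_1)^\sigma\ge e^{-2n}$, it suffices to bound the left side by $e^{-2n-tr_k}$. If $2^mr_1t>2n$, this holds because $p_k(t)=0$ and $tr_k>2n$. Otherwise $tr_k\le4n$. Put $z=t\lambda_k$ and $N=Kn$. Then $\Re z\ge0$, and $|z|\le N/e^2$ by (1) and $4e^2<30$. Taylor's formula with integral remainder gives
$$|e^{-z}-p_k(t)|\le\frac{|z|^N}{N!}\le\Big(\frac{e|z|}N\Big)^N\le e^{-N}.$$
Finally, $e^{-2N}\le e^{-6n}\le e^{-2n-tr_k}$. ∎

### 3.2 The dimension bound

**Theorem 3.2.** *In the setting of Section 2.1, suppose that $\|c_k\|_{L^2(\Omega)}\le\theta k^{-\gamma}$ with $\theta>0$ and $\gamma>\frac12$. Assume one of the following, and define $V$ accordingly.*

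- *(Multiplicative noise) The sequence $r_k-2(\Re q_k)^2$ is bounded below. Let $V=V_n\big((c_ke^{q_kW(t)})_k\big)$.*
- *(Additive noise) $\sum_k|q_kR_k|^2r_k^{\theta_1-1}<\infty$ for some $\theta_1\in(0,1]$. Let $V=V_n\big((c_k)_k\big)+V_n\big((q_kR_k)_k\big)$.*

*Then for each $\epsilon\in(0,1)$ there is an $n$ such that, for all $t\in[0,T]$,*
$$\dim V\le C_1|\log\epsilon|^2,\qquad\|u(t)-P_Vu(t)\|_{L^2(\Omega;H)}\le C_2\,\epsilon .$$
*Here $P_V$ is the orthogonal projection onto $V$, and $C_1,C_2$ are independent of $\epsilon$ and $t$.*

This contains [2, Theorem 3.3], whose multiplicative hypothesis $\lim_k\big(r_k-2(\Re q_k)^2\big)>0$ implies ours.

*Proof.* Choose $\sigma\in(0,1]$ with $\sigma p_1/d<2\gamma-1$, and with $\sigma\le\theta_1$ in the additive case. Then
$$A:=\sum_kr_k^\sigma\,\mathbb E|c_k|^2<\infty .$$
Take $n=\lfloor(2/\sigma)\log_2(1/\epsilon)\rfloor$. The dimension bound follows from (4). Since $2^{-n\sigma}\le2\epsilon^2$, Lemma 3.1 gives
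$$|e^{-t\lambda_k}-p_k(t)|^2\le C_0\epsilon^2r_k^\sigma e^{-tr_k},\qquad C_0=2r_1^{-\sigma}. \tag{5}$$

In the multiplicative case, choose $\beta\ge0$ with $2(\Re q_k)^2\le r_k+\beta$ for all $k$, and put $f_k=c_ke^{q_kW(t)}$. Since $W(t)$ is independent of $u_0$,
$$\mathbb E|f_k|^2=e^{2(\Re q_k)^2t}\,\mathbb E|c_k|^2\le e^{tr_k+\beta T}\,\mathbb E|c_k|^2 .$$
In particular, $f$ is almost surely square summable on each block. By (2), (4) and (5),
$$\mathbb E\|u(t)-P_Vu(t)\|^2\le e^{2\mu T}\sum_k|e^{-t\lambda_k}-p_k(t)|^2\,\mathbb E|f_k|^2\le C_0e^{(2\mu+\beta)T}A\,\epsilon^2 .$$
The additive case follows from (5) and Itô's isometry, as shown in Appendix A. ∎

### 3.3 Dependence of the space on the noise

The spanning vectors in [2] depend on $t$ and on the Wiener path in both cases. With unrestricted dependence one could simply take the line through $u(t)$, so the form of $V$ matters. Our additive space depends on neither. Our multiplicative space depends on them only through $W(t)$, and not at all if $\mathcal G$ is a multiple of the identity. In general, the dependence on $W$ cannot be removed.

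**Example 3.3.** Let $d=1$, $\mathcal L=\partial_x^2$, $\mathcal G=\partial_x^3$, and let $u_0$ have Fourier coefficients $|\xi|^{-\gamma}$ for $\xi\ne0$ and mean zero. The multiplicative hypothesis holds. Take a large integer $L$ and $t=L^{-2}$.

The modes $L<\xi\le2L$ of $u(t)$ have deterministic amplitudes at least $e^{-4}(2L)^{-\gamma}$ and phases $e^{-\mathrm i\xi^3W(t)}$. Distinct phases have inner product at most $e^{-9L^2/2}$ in $L^2(\Omega)$, so their Gram matrix has all eigenvalues at least $\frac12$. Hence $\mathbb E|\langle u(t),w\rangle|^2\gtrsim L^{-2\gamma}$ for every unit vector $w$ in the span of these modes.

A deterministic space of dimension at most $L/2$ is orthogonal to at least $L/2$ orthonormal such vectors. Its mean square error is therefore $\gtrsim L^{1-2\gamma}$. For $L$ of order $|\log\epsilon|^2$, this is not $\mathcal O(\epsilon^2)$.

## 4 Support Recovery of QSP

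### 4.1 The original statement and a counterexample

The hypotheses of [2, Theorem 4.5] are as follows.

**Assumption 1.** $\max_i\|\mathbf G_i\|_2\le M$.

**Assumption 2.** $\displaystyle\min_{s\in S^*}(c_s^*)^2\sqrt{D_s}>2|S^*|M\sqrt{\mu_{\mathbf G}}\,\|\mathbf c^*\|^2$.

For sufficiently small $\epsilon$, part 1 of that theorem asserts $S^*\subseteq\mathcal I^0$. Part 2 asserts $S^*\subseteq\mathcal I^{\ell+1}$ whenever $S^*\subseteq\mathcal I^\ell$ and
$$\|\overline{\mathbf c}^{(\ell+1)}-\mathbf c^*\|^2<\frac14\cdot\frac{\min_{s\in S^*}\sqrt{D_s}}{\max_{s\in S^*}\sqrt{D_s}}\cdot\min_{s\in S^*}(c_s^*)^2. \tag{6}$$

**Example 4.1 (Part 1 is false).** Let $I=J=3$, $j=2$, $\mathbf c^*=(1,1,0)^\top$, $\epsilon_i=0$, and
$$\mathbf G_1=\operatorname{diag}(4,1,2),\qquad\mathbf G_2=\operatorname{diag}(1,4,2),\qquad\mathbf G_3=\operatorname{diag}(1,1,2).$$
Assumption 1 holds with $M=4$, and Assumption 2 holds because $\mu_{\mathbf G}=0$. The responses are $\zeta=(5,5,2)$, so
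$$q_1^{(0)}=q_2^{(0)}=54-\frac{27^2}{18}=\frac{27}2,\qquad q_3^{(0)}=54-\frac{24^2}{12}=6 .$$
The two-element set $\mathcal I^0$ thus contains $3$, and cannot contain $S^*=\{1,2\}$.

In this example $g_{11},g_{22},g_{33}$ are linearly independent, so the data do determine $S^*$. The relevant inequalities are strict, so the failure persists under small perturbations, including ones with $\mu_{\mathbf G}>0$. Rescaling the features does not change the scores.

The error lies in Step 2 of the proof of [2, Lemma B.1]. A coherence bound on $\mathbf G_i^{u,v}$, derived for $u\ne v$, is also used there for $u=v$. In our example it would give $\sum_i\mathbf G_i^{3,3}\zeta_i=0$, whereas the sum is $24$. The omitted terms are controlled by
$$\rho:=\max_{s\in S^*,\ t\notin S^*}\langle e_s,e_t\rangle_I .$$

### 4.2 The corrected theorem

For $x\in\mathbb R^J$, let $|x|_{(j+1)}$ be the $(j+1)$-th largest of $|x_1|,\dots,|x_J|$. For $y\in\mathbb R^I$, let $a(y)=(\langle e_s,y\rangle_I)_{s=1}^J$. Define
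$$\operatorname{gap}(x)=\min_{s\in S^*}|x_s|-|x|_{(j+1)},\qquad\Gamma=\operatorname{gap}\big(a(\zeta^0)\big).$$

**Theorem 4.2 (Support recovery of QSP).** *In the setting of Section 2.2, the following hold.*

1. *If $\epsilon<\Gamma/2$, then $S^*\subseteq\mathcal I^0$. Conversely, if $\Gamma\le0$, then even without noise this inclusion fails for some way of breaking ties.*
2. *For any $\ell\ge0$, we have $S^*\subseteq\mathcal I^{\ell+1}$ whenever*
$$\max_s\big||\overline c_s^{(\ell+1)}|-|c_s^*|\big|<\tfrac12\min_{s\in S^*}|c_s^*|, \tag{7}$$
*and in particular whenever (6) holds.*
3. *Under Assumption 1,*
$$\Gamma\ge\min_{s\in S^*}(c_s^*)^2\sqrt{D_s}-M\big(\rho+2(|S^*|-1)\sqrt{\mu_{\mathbf G}}\big)\|\mathbf c^*\|^2 .$$

The proof is in Appendix B. By parts 1 and 2, the conclusion of [2, Theorem 4.5] holds for every tie-breaking rule *if and only if* $\Gamma>0$. In that case $\Gamma/2$ is a valid noise threshold.

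Part 3 gives a repair in the form of the original. Both original conclusions hold once Assumption 2 is replaced by
$$\min_{s\in S^*}(c_s^*)^2\sqrt{D_s}>M\big(\rho+2(|S^*|-1)\sqrt{\mu_{\mathbf G}}\big)\|\mathbf c^*\|^2. \tag{8}$$
If $\rho\le2\sqrt{\mu_{\mathbf G}}$, then Assumption 2 implies (8), and the original statement holds unchanged.

**Remark 4.3.** The vectors $e_s$ have nonnegative entries. A small $\rho$ thus requires active and inactive features to carry their energy at different times, which is a real restriction. In Example 4.1, $\rho=\sqrt{2/3}$. Condition (7), unlike (6), is unaffected by replacing the fit by its negative, which has the same quadratic measurements.

## 5 Conclusion

The support recovery theorem of [2] is false as printed. Its initialization claim holds for all tie-breaking rules exactly when the noiseless gap $\Gamma$ is positive, and its shrinking claim holds in full. One ranking lemma proves both. The parabolic dimension bound holds in full and reduces to a weighted Taylor estimate on dyadic blocks. As in [2], the shrinking guarantee is conditional on the accuracy of the intermediate fit, and we do not prove convergence of QSP.

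## Appendix A. Proof of Theorem 3.2 in the Additive Noise Case

Put $h_k=q_kR_k$. Since $\sigma\le\theta_1$ and $r_k\ge r_1>0$, the sum $A':=\sum_k|h_k|^2r_k^{\sigma-1}$ is finite. In particular, $h$ is square summable on each block. Define
$$v(t)=e^{\mu t}\sum_kp_k(t)c_k\phi_k+\int_0^te^{\mu(t-s)}\sum_kp_k(t-s)h_k\phi_k\,dW(s).$$
By (4), the integrand takes values in the fixed finite-dimensional space $V_n(h)$, and $v(t)\in V$. The stochastic part of $u(t)-v(t)$ is centered and independent of $u_0$. Hence (3), Itô's isometry and (5) give
$$\mathbb E\|u(t)-v(t)\|^2\le C_0e^{2\mu T}\epsilon^2\Big(A+\sum_k|h_k|^2r_k^\sigma\int_0^te^{-sr_k}\,ds\Big)\le C_0e^{2\mu T}(A+A')\,\epsilon^2 .\qquad∎$$

## Appendix B. Proof of Theorem 4.2

### B.1 Preliminary lemma

**Lemma B.1 (Ranking).** *Let $x,y\in\mathbb R^J$ satisfy $\max_s\big||x_s|-|y_s|\big|<\frac12\operatorname{gap}(x)$. Then every set $\mathcal T$ of $j$ indices with the largest $|y_s|$ contains $S^*$.*

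*Proof.* Suppose $s\in S^*\setminus\mathcal T$. Among the $j+1$ indices of $\mathcal T\cup\{s\}$, some $t$ has $|x_t|\le|x|_{(j+1)}$. Also $|y_t|\ge|y_s|$. This gives the contradiction
$$\operatorname{gap}(x)\le|x_s|-|x_t|\le(|x_s|-|y_s|)+(|y_t|-|x_t|)<\operatorname{gap}(x).\qquad∎$$

### B.2 Proof of the theorem

**Part 1.** Projection onto the unit vector $e_s$ gives $q_s^{(0)}=I\big(\|\zeta\|_I^2-a_s(\zeta)^2\big)$. So $\mathcal I^0$ consists of $j$ indices with the largest $|a_s(\zeta)|$. By the Cauchy–Schwarz inequality, $|a_s(\zeta)-a_s(\zeta^0)|\le\epsilon$. If $\epsilon<\Gamma/2$, Lemma B.1 applies with $x=a(\zeta^0)$ and $y=a(\zeta)$.

If $\Gamma\le0$, then for some $s\in S^*$ at least $j$ other indices $t$ satisfy $|x_t|\ge|x_s|$. The noiseless initialization can therefore omit $s$.

**Part 2.** Since $j\ge|S^*|$, we have $\operatorname{gap}(\mathbf c^*)=\min_{s\in S^*}|c_s^*|$. Apply Lemma B.1 with $x=\mathbf c^*$ and $y=\overline{\mathbf c}^{(\ell+1)}$. Condition (6) implies (7) because its ratio of energies is at most one.

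**Part 3.** Write $\zeta^0=w+w'$, where
$$w=\sum_{u\in S^*}(c_u^*)^2g_{uu},\qquad w'=\sum_{\substack{u,v\in S^*\\u\ne v}}c_u^*c_v^*g_{uv}.$$
The entries of $g_{uu}$ lie in $[0,M]$. Hence
$$a_s(w)\ge(c_s^*)^2\sqrt{D_s}\quad(s\in S^*),\qquad0\le a_t(w)\le M\rho\|\mathbf c^*\|^2\quad(t\notin S^*).$$
For the same reason, $\|g_{uv}\|_I\le M\sqrt{\mu_{\mathbf G}}$ when $u\ne v$. Since $\sum_{u\ne v}|c_u^*c_v^*|\le(|S^*|-1)\|\mathbf c^*\|^2$,
$$\max_s|a_s(w')|\le\|w'\|_I\le(|S^*|-1)M\sqrt{\mu_{\mathbf G}}\,\|\mathbf c^*\|^2 .$$
Finally, $j\ge|S^*|$ gives $\Gamma\ge\min_{s\in S^*}|a_s(\zeta^0)|-\max_{t\notin S^*}|a_t(\zeta^0)|$. Inserting the three bounds completes the proof. ∎

## References

[1] S. L. Brunton, J. L. Proctor, and J. N. Kutz, *Discovering governing equations from data by sparse identification of nonlinear dynamical systems*, Proc. Natl. Acad. Sci. USA, 113 (2016), pp. 3932–3937.

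[2] J. Cui and R. Y. He, *Stoch-IDENT: New method and mathematical analysis for identifying SPDEs from data*, arXiv:2508.19177.

[3] W. Dai and O. Milenkovic, *Subspace pursuit for compressive sensing signal reconstruction*, IEEE Trans. Inform. Theory, 55 (2009), pp. 2230–2249.

[4] C. R. Genovese, J. Jin, and L. Wasserman, *Revisiting marginal regression*, arXiv:0911.4080.

[5] Y. He, H. Zhao, and Y. Zhong, *How much can one learn a partial differential equation from its solution?*, arXiv:2204.04602.

[6] S. H. Kang, W. Liao, and Y. Liu, *IDENT: Identifying differential equations with numerical time evolution*, J. Sci. Comput., 87 (2021).

[7] M. López-Fernández, C. Palencia, and A. Schädle, *A spectral order method for inverting sectorial Laplace transforms*, SIAM J. Numer. Anal., 44 (2006), pp. 1332–1350.

[8] V. Rokhlin, *A fast algorithm for the discrete Laplace transformation*, J. Complexity, 4 (1988), pp. 12–32.

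[9] T. Stillfjord, *Singular value decay of operator-valued differential Lyapunov and Riccati equations*, arXiv:1804.02197.

[10] J. Strain, *A fast Laplace transform based on Laguerre functions*, Math. Comp., 58 (1992), pp. 275–283.
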